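# Joint Beamforming And Power Splitting For MISO SWIPT Interference Channels: A Complexity Dichotomy And A Phase Transition

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers joint beamforming and power splitting in a $K$-user MISO interference channel for simultaneous wireless information and power transfer (SWIPT). Each transmitter sends one beam, and all receivers have the same noise levels, energy target and SINR target $\gamma\ge1$. The semidefinite relaxation of this problem is known to be tight for $K\le3$, and simulations have suggested that it is always tight. We show that it is tight for all channels if and only if the receiver parameters satisfy one explicit inequality. Otherwise it can fail with four users, and total power minimization is NP-hard with two antennas per transmitter. In that case, with the number of antennas unrestricted, we find the exact approximation threshold $\kappa$ for minimizing the largest transmit power, and we place the threshold for total power between an explicit $\kappa_1>1$ and $\kappa$. Finally, we study total power in symmetric Rayleigh fading networks overlaid by one additional transmitter, as the numbers of users and antennas grow proportionally below an explicit load limit. With probability tending to one, the relaxation is tight if the gain of that transmitter is below an explicit, possibly infinite, critical value, and loose by a constant factor if the gain is above it.**

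***Index Terms*—Simultaneous wireless information and power transfer, power splitting, interference channel, semidefinite relaxation, hardness of approximation, random matrices.**

## I. Introduction

A power splitting receiver sends part of its received signal to a decoder and the rest to an energy harvester [1]. Interference therefore lowers its signal-to-interference-plus-noise ratio (SINR) but also supplies it with energy. A basic question in SWIPT is whether the best balance between these effects can be computed efficiently.

For a single transmitter the answer is known. [2] applies semidefinite relaxation (SDR) to power minimization in the MISO downlink. It shows tightness for two antennas or under an inequality on the receiver parameters, and conjectures that the relaxation is always tight. [3] proves this conjecture. More recently, [4] bounds the number of beams that one transmitter needs under additional quadratic requirements.

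Much less is known for several transmitters. [5] formulates the problem for the MISO interference channel and proves tightness for two and three users. It finds rank-one solutions in all of its simulations and leaves a general proof open. [6] gives a second-order cone relaxation, a way to recover feasible beamformers, and sufficient conditions for tightness. [7] reports that SDR can fail for a related max-min design in small cells. Pure multicast beamforming is NP-hard [8], but in the present problem every receiver also has a beam of its own, and in the downlink this removes the difficulty.

In this paper, we obtain three results for the interference channel.

1. The inequality of [2], after correction of a factor of two, is the exact boundary of tractability. If it fails, the relaxation is not always tight and the problem is NP-hard (Theorem 1). This answers the question of [5] in the negative.
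2. Beyond this boundary, a simple rounding has the best possible worst-case ratio for the largest transmit power, unless P = NP. For total power and large energy targets, its guaranteed excess over the optimum is within a factor $1.6$ of the best possible (Theorem 2 and Corollary 1).
3. In large symmetric Rayleigh fading networks below a load limit, the relaxation of the total power problem is tight with high probability. This accounts for observations such as those of [5]. A single stronger transmitter can destroy tightness, and we locate the transition exactly (Theorem 3).

The second result adapts the label cover technique of [9], [10]. The third uses the local Marchenko–Pastur law of [11]. Large-system duality for coordinated beamforming without energy constraints, where tightness is automatic, appears in [12].

Section II formulates the problem. Section III treats arbitrary channels and Section IV treats Rayleigh fading. Section V gives numerical examples, and Section VI concludes.

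*Notations:* Vectors and matrices are in bold face, and $\mathbf I$ is the identity. $\|\cdot\|$ is the Euclidean or spectral norm, and $(x)_+=\max\{x,0\}$. The variable $\xi$ is exponential with mean one. "With high probability" (w.h.p.) means with probability tending to one as $K\to\infty$.

## II. System Model and Problem Formulation

There are $K$ transmitters with $N$ antennas each, and $K$ single-antenna receivers. The channel from transmitter $k$ to receiver $j$ is $\boldsymbol h_{jk}\in\mathbb C^N$. The downlink of [2] is the case in which $\boldsymbol h_{jk}$ does not depend on $k$. Transmitter $k$ sends an independent unit-power symbol along $\boldsymbol v_k$. The signal and interference powers at receiver $k$ are

$$S_k=|\boldsymbol h_{kk}^H\boldsymbol v_k|^2,\qquad J_k=\sum_{j\ne k}|\boldsymbol h_{kj}^H\boldsymbol v_j|^2 .$$

Receiver $k$ routes a fraction $\rho_k\in(0,1)$ of its power to the decoder. Let $\sigma^2\ge0$ be the antenna noise power, $\delta^2>0$ the decoder noise power, $e^2>0$ the required harvester input, and $\gamma\ge1$ the SINR target. The constraints are

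$$\frac{\rho_kS_k}{\rho_k(J_k+\sigma^2)+\delta^2}\ge\gamma,\qquad(1-\rho_k)(S_k+J_k+\sigma^2)\ge e^2. \tag{1}$$

Subject to (1) for all $k$, we minimize either the *total power* $\sum_k\|\boldsymbol v_k\|^2$, as in [2], [5], or the *largest power* $\max_k\|\boldsymbol v_k\|^2$. The optimal value is denoted by $P^\star$. We first eliminate the splitting ratios.

*Lemma 1:* There is a smooth $\phi:\mathbb R\to(0,\infty)$ such that (1) holds for some $\rho_k$ if and only if $S_k\ge\phi(J_k)$. Moreover:

1. $\phi''>0$, and $\phi'$ maps $\mathbb R$ onto $(-1,\gamma)$.
2. $\phi(J)>\gamma J$ and $\phi(tJ)<t\phi(J)$ for $J\ge0$ and $t>1$.
3. The minimizer and minimum of $\phi$ are

$$J_*=\frac{(e+\delta)(e-\gamma\delta)}{1+\gamma}-\sigma^2,\qquad\phi_*=\frac{\gamma(e+\delta)^2}{1+\gamma}. \tag{2}$$

*Proof:* Put $y_1=S/\gamma-J-\sigma^2-\delta^2$ and $y_2=S+J+\sigma^2-e^2$. Then (1) reads $y_1\ge\delta^2(1-\rho)/\rho$ and $y_2\ge e^2\rho/(1-\rho)$. A suitable $\rho$ exists exactly when

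$$\begin{bmatrix}y_1&\delta e\\ \delta e&y_2\end{bmatrix}\succeq0. \tag{3}$$

Both $y_i$ increase with $S$, so (3) has the form $S\ge\phi(J)$. On its boundary, $y_1=\delta eu$ and $y_2=\delta e/u$ with $u>0$. This gives

$$S=\frac{\gamma\,(\delta^2+e^2+\delta e(u+1/u))}{1+\gamma},\qquad J=\frac{e^2-\gamma\delta^2+\delta e(1/u-\gamma u)}{1+\gamma}-\sigma^2 .$$

Hence $\phi'(J)=\gamma(1-u^2)/(1+\gamma u^2)$. Both $J$ and this slope have negative derivative in $u$, which yields 1), and $u=1$ yields 3). For 2), note that $y_1>0$, and that multiplying a feasible pair $(S,J)$ by $t$ raises each $y_i$ by at least $(t-1)\delta^2$. ■

Thus a small amount of interference helps a receiver precisely when $J_*>0$.

## III. Semidefinite Relaxation For Arbitrary Channels

### A. Relaxation and Rounding

Replacing $\boldsymbol v_k\boldsymbol v_k^H$ by $\mathbf X_k\succeq0$ gives the constraints

$$S_k=\boldsymbol h_{kk}^H\mathbf X_k\boldsymbol h_{kk}\ge\phi(J_k),\qquad J_k=\sum_{j\ne k}\boldsymbol h_{kj}^H\mathbf X_j\boldsymbol h_{kj}, \tag{4}$$

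with transmit powers $\mathrm{Tr}(\mathbf X_k)$. By (3), this is a semidefinite program. Denote its value by $P^{\rm SDR}$. The relaxation is *tight* if $P^{\rm SDR}=P^\star$. Define

$$\kappa=\frac{\phi(0)}{\min_{J\ge0}\phi(J)}. \tag{5}$$

Lemma 1 gives $\phi(0)\le\phi(J)+J<(1+1/\gamma)\phi(J)$ for $J\ge0$, so $1\le\kappa<1+1/\gamma$. Table I combines a standard rank-one extraction (see, e.g., [13]) with a common rescaling of the kind used in [3], [6].

**TABLE I. ROUNDING ALGORITHM**

| Step | Operation |
|---|---|
| 1 | Solve the relaxation (4) to obtain $\mathbf X_k$. |
| 2 | Set $\boldsymbol u_k=\mathbf X_k\boldsymbol h_{kk}/(\boldsymbol h_{kk}^H\mathbf X_k\boldsymbol h_{kk})^{1/2}$ and $\boldsymbol v_k=\sqrt\kappa\,\boldsymbol u_k$. |
| 3 | Compute $S_k,J_k$ from the $\boldsymbol v_k$ and set $\rho_k=\delta^2/(S_k/\gamma-J_k-\sigma^2)$. |

*Proposition 1:* The output of Table I is feasible, and $\|\boldsymbol v_k\|^2\le\kappa\mathrm{Tr}(\mathbf X_k)$ for all $k$. Hence $P^\star\le\kappa P^{\rm SDR}$ for both objectives.

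*Proof:* By the Cauchy–Schwarz inequality, $\boldsymbol u_k\boldsymbol u_k^H\preceq\mathbf X_k$. The beams $\boldsymbol u_k$ keep the signal powers $S_k$ of (4) and create interference $J_k'\in[0,J_k]$. By convexity and Lemma 1,

$$\phi(\kappa J_k')\le\max\{\phi(0),\phi(\kappa J_k)\}\le\kappa\phi(J_k)\le\kappa S_k .\qquad■$$

*Remark 1:* Suppose that the data are rational and that an upper bound on $P^\star$ is part of the input. Then Table I gives a $(\kappa+\varepsilon)$-approximation in polynomial time. Indeed, scaling by $1+\varepsilon$ creates slack $\varepsilon\delta^2$ in (3), which provides the inner ball for the ellipsoid method [14] and absorbs rounding errors. All hard instances below have explicit feasible points, and so come with such a bound.

*Remark 2:* The relaxed solution can be realized by adding to the beam $\boldsymbol u_k$ an independent energy signal of covariance $\mathbf X_k-\boldsymbol u_k\boldsymbol u_k^H$. Thus $P^\star/P^{\rm SDR}$ is also the saving offered by dedicated energy signals. Our hardness results concern the one-beam design (1).

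### B. When Is The Relaxation Always Tight?

By (2), $J_*\le0$ is equivalent to

$$\delta e(\gamma-1)+\gamma(\delta^2+\sigma^2)-(e^2-\sigma^2)\ge0. \tag{6}$$

Condition (11) of [2] is the same with $2\delta e$ in place of $\delta e$. The extra factor comes from a missing $1/2$ in the derivative of the square root in its equation (13). Part a) below is therefore essentially the sufficient condition of [2] (see also [6]). The new content is the converse.

***Theorem 1:***

a) *If (6) holds, the relaxation is tight for every feasible instance and both objectives.*

b) *If (6) fails, then for every $K\ge4$ and $N\ge2$ there is a nonempty open set of feasible channels on which the total power relaxation is not tight.*

c) *For any fixed rational parameters violating (6), total power minimization is NP-hard, even with $N=2$.*

*Proof:* In case a), $\kappa=1$ and Proposition 1 applies.

Now let $J_*>0$. Call a user *passive* if its direct channel is a unit coordinate vector and its transmitter reaches no other receiver. Under interference $J$, such a user needs power exactly $\phi(J)$. Define

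$$\boldsymbol g_1=(1,0)^T,\quad\boldsymbol g_2=(0,1)^T,\quad\boldsymbol g_3=\tfrac{1+i}2(1,i)^T,\quad\boldsymbol p_\pm=\tfrac12(1,\pm1)^T .$$

We have $|\boldsymbol g_3^H\boldsymbol w|^2=\|\boldsymbol w\|^2/2+\mathrm{Im}(\bar w_1w_2)$. So $|\boldsymbol g_j^H\boldsymbol w|^2=J_*$ for $j=1,2,3$ if and only if $|w_1|^2=J_*$ and $w_2=\pm w_1$. In that case

$$|\boldsymbol p_+^H\boldsymbol w|^2\in\{0,J_*\}. \tag{7}$$

b) Let $\mathbf T$ be the symmetric matrix with $\mathbf T\boldsymbol p_+=\boldsymbol p_+$ and $\mathbf T\boldsymbol p_-=2\boldsymbol p_-$. One transmitter reaches three passive users through $L\mathbf T\boldsymbol g_j$, and its own receiver through $L\sqrt{2\phi(0)/J_*}\,\mathbf T\boldsymbol p_+$. In terms of $\boldsymbol w=L\mathbf T\boldsymbol v$, the problem is

$$\min\ \sum_{j=1}^3\phi(|\boldsymbol g_j^H\boldsymbol w|^2)+\frac{2|\boldsymbol p_+^H\boldsymbol w|^2+\frac12|\boldsymbol p_-^H\boldsymbol w|^2}{L^2}\quad\text{s.t. }|\boldsymbol p_+^H\boldsymbol w|^2\ge\frac{J_*}2 .$$

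Replacing $\boldsymbol w\boldsymbol w^H$ by $J_*\mathbf I$ gives $P^{\rm SDR}\le3\phi_*+1.25J_*/L^2$. Suppose that $P^\star$ obeys the same bound along a sequence $L\to\infty$. Then all three interference powers tend to $J_*$. By compactness, (7) and the constraint, $|\boldsymbol p_+^H\boldsymbol w|^2\to J_*$. Hence $P^\star\ge3\phi_*+(2-o(1))J_*/L^2$, a contradiction.

Unused antennas and isolated links extend the example to larger $N$ and $K$. The gap persists under small changes of the channels. Indeed, $P^\star$ is lower semicontinuous by compactness, and $P^{\rm SDR}$ is upper semicontinuous by the strict scaling inequality of Lemma 1.

c) We reduce from one-in-three 3SAT without negations, which is NP-complete [15]. Each of the $n$ variables gets a transmitter. It reaches three new passive users through $L\boldsymbol g_j$, and its own receiver through $Lb\boldsymbol g_1$, where $b$ is a fixed integer with $b^2J_*\ge\phi(0)$. Each clause is a passive user that hears its three variables through $L\boldsymbol p_+$. All other cross channels vanish. Let $M$ be the number of passive users.

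Given a satisfying assignment, take $L\boldsymbol v=\sqrt{J_*}(1,\pm1)^T$, with the plus sign for true variables. Every passive user receives $J_*$, so $P^\star\le M\phi_*+2nJ_*/L^2$.

Conversely, by compactness there is a constant $\varepsilon_0\in(0,J_*/2)$ with the following property. If all three values $|\boldsymbol g_j^H\boldsymbol w|^2$ are within $\varepsilon_0$ of $J_*$, then (7) holds within $J_*/10$. So if every passive user receives $J_*$ within $\varepsilon_0$, rounding (7) makes exactly one variable true in each clause. An unsatisfiable instance therefore has $P^\star\ge M\phi_*+\varepsilon_1$ for a constant $\varepsilon_1>0$. Taking $L$ to be a large multiple of $n$ separates the two cases. ■

### C. How Well Can The Optimum Be Approximated?

For $J_*>0$, define

$$\kappa_1=\min_{t\ge0}\ \mathbb E\,\phi(t\xi)/\phi_* .$$

The minimum is attained and $t\xi$ is never concentrated at $J_*$, so $1<\kappa_1\le\kappa$.

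***Theorem 2:*** *Fix rational parameters violating (6), and let $K$, $N$ and the feasible channels vary.*

a) *For the largest power, $\sup P^\star/P^{\rm SDR}=\kappa$, and approximating $P^\star$ within any constant factor below $\kappa$ is NP-hard.*

b) *For the total power, $\kappa_1\le\sup P^\star/P^{\rm SDR}\le\kappa$, and approximating $P^\star$ within any constant factor below $\kappa_1$ is NP-hard.*

The proof uses networks in which a flat interference profile is ideal, while no single beam does much better than an exponential profile.

*Lemma 2:* Let $f:[0,\infty)\to(0,\infty)$ be Lipschitz with $f(x)\ge x$. Let $f_*=\min_{t\ge0}\mathbb Ef(t\xi)$ and $\varepsilon>0$. Consider the property

$$\frac1M\sum_{j=1}^Mf(|\boldsymbol g_j^H\boldsymbol w|^2)\ge f_*-\varepsilon\quad\text{for all }\boldsymbol w\in\mathbb C^n. \tag{8}$$

1. For some $n$ and $M$, there are unit vectors $\boldsymbol g_1,\dots,\boldsymbol g_M$ satisfying (8).
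2. For complex rational $\boldsymbol g_j$, it is NP-hard to distinguish (8) from the existence of $\boldsymbol w$ with $\|\boldsymbol w\|^2\le n$ and $|\boldsymbol g_j^H\boldsymbol w|=1$ for all $j$.

*Proof:* 1) Draw the $\boldsymbol g_j$ independently and uniformly from the unit sphere. As $n\to\infty$, the law of $n|\boldsymbol g_j^H\boldsymbol w|^2/\|\boldsymbol w\|^2$ tends to that of $\xi$ in the 1-Wasserstein distance. Fix a large $n$ and then a large $M$. The uniform law of large numbers gives (8) on the ball $\|\boldsymbol w\|^2\le2nf_*$. It also gives $M^{-1}\sum_j\boldsymbol g_j\boldsymbol g_j^H\succeq\mathbf I/(2n)$, so $f(x)\ge x$ implies (8) outside that ball.

2) We use smooth label cover [9], in the form of [10, Theorem 2.1]. An instance is a regular graph on a set $V$, with a map $\pi_{E,u}$ on the labels $\{1,\dots,r\}$ for each edge $E$ and endpoint $u$. A labeling satisfies an edge if the labels of its endpoints have the same image. For every $\zeta>0$ there is a $t$, and then for every $\chi>0$ there is an $r$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. The instances have three further properties:

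- Each map is at most $t$-to-one.
- Two distinct labels have the same image on at most a fraction $\chi$ of the edges at any vertex.
- Any fraction $\tau$ of the vertices spans at least a fraction $\tau^2/2$ of the edges.

The subspace and the decoding below follow [9], [10]. Let $n=r|V|$. Let $\boldsymbol\Pi$ be the rational orthogonal projector onto the space of vectors $\boldsymbol b=(\boldsymbol b_u)_{u\in V}$, $\boldsymbol b_u\in\mathbb C^r$, such that

$$\sum_{l:\,\pi_{E,u}(l)=o}b_{ul}=\sum_{l:\,\pi_{E,u'}(l)=o}b_{u'l} \tag{9}$$

for every edge $E=\{u,u'\}$ and every image $o$. For each $u\in V$ and $\boldsymbol\omega\in\{\pm1,\pm i\}^r$, define $\boldsymbol g_{u,\boldsymbol\omega}$ by $\boldsymbol g_{u,\boldsymbol\omega}^H\boldsymbol w=\boldsymbol\omega^H\boldsymbol b_u$, where $\boldsymbol b=\boldsymbol\Pi\boldsymbol w$. The indicator vector of a satisfying labeling obeys (9) and gives all these forms modulus one.

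For the other case, let $\boldsymbol\omega$ be uniform. The Lindeberg central limit theorem and the bound $\mathbb E|\boldsymbol\omega^H\boldsymbol b_u|^4\le2\|\boldsymbol b_u\|^4$ give a positive $\tau\le\varepsilon/(2f_*)$, independent of $r$, such that

$$\mathbb Ef(|\boldsymbol\omega^H\boldsymbol b_u|^2)\ge f_*-\varepsilon/2$$

whenever $\|\boldsymbol b_u\|^2\le f_*$ and $\|\boldsymbol b_u\|_\infty\le\tau$. The same inequality holds when $\|\boldsymbol b_u\|^2>f_*$, because $f(x)\ge x$. Call the remaining vertices *peaked*. If (8) fails at $\boldsymbol w$, at least a fraction $\tau$ of the vertices is peaked.

At a peaked vertex, at most $16t^2f_*/\tau^2$ labels have $|b_{ul}|\ge\tau/(4t)$. Choose $\chi$ small in terms of $t$, $\tau$ and $f_*$. Then at least a fraction $\tau^2/4$ of all edges join peaked vertices and have both maps injective on these labels.

On such an edge, take $l$ with $|b_{ul}|>\tau$. The corresponding sum in (9) has modulus at least $3\tau/4$. So the other endpoint has a label $l'$ with the same image and $|b_{u'l'}|\ge\tau/2$.

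Now label each peaked vertex uniformly among its at most $4f_*/\tau^2$ labels of modulus at least $\tau/2$. The expected fraction of satisfied edges is at least $\tau^6/(64f_*^2)$. This number does not depend on $t$ or $r$, so we may take it as $\zeta$. Then (8) holds for every instance of the second kind. ■

*Proof of Theorem 2:* The upper bounds are Proposition 1. Given $\boldsymbol g_1,\dots,\boldsymbol g_M\in\mathbb C^n$, take $N=n+1$. One transmitter reaches $M$ passive users through $L(\boldsymbol g_j,0)$ and its own receiver through $L(\boldsymbol 0,1)$. If the first $n$ entries of its beam are $\boldsymbol w/L$, the required transmit powers are

$$\phi(|\boldsymbol g_j^H\boldsymbol w|^2),\ \ j\le M,\qquad\text{and}\qquad(\|\boldsymbol w\|^2+\phi(0))/L^2 .$$

For the vectors of Lemma 2.1, the relaxation may replace $\boldsymbol w\boldsymbol w^H$ by $J_*\mathbf I$. In the flat case of Lemma 2.2, we may multiply $\boldsymbol w$ by $\sqrt{J_*}$. Either way, each passive user needs power $\phi_*$, and the last power is below $\min\{\varepsilon,\phi_*\}$ for some $L$ polynomial in $n$.

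If (8) holds with $f=\phi$, every choice of beamformers has total power at least $M(\kappa_1\phi_*-\varepsilon)$. This proves b).

For a), take $f=\phi+\Lambda(\phi-\phi(0))_+$. If $t\le\varepsilon$, then $\mathbb Ef(t\xi)\ge\phi(0)-\varepsilon$, since $\phi'>-1$. If $t>\varepsilon$, then $\mathbb Ef(t\xi)\ge\Lambda\,\mathbb E(\varepsilon\xi-\phi(0))_+$. So $f_*\ge\phi(0)-\varepsilon$ for a large constant $\Lambda$. Under (8), either some passive user needs more than $\phi(0)$, or $f$ and $\phi$ agree at all $M$ points. In both cases the largest power is at least $\phi(0)-2\varepsilon$. ■

*Corollary 1:* As $e\to\infty$ with $\gamma,\delta,\sigma$ fixed,

$$\kappa\to1+\frac1\gamma,\qquad\kappa_1\to1+\frac{\vartheta}{1+\vartheta}\cdot\frac1\gamma ,$$

where $\vartheta>0$ solves $\exp(\vartheta)=(1+\gamma)(1+\vartheta)$. The factor $\vartheta/(1+\vartheta)$ exceeds $0.626$ for all $\gamma\ge1$ and tends to one as $\gamma\to\infty$.

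*Proof:* By (3), $\phi(J)=\max\{\gamma J,e^2-J\}+O(e)$ uniformly in $J$. Thus $\phi(J_*x)/\phi_*\to x+(1+1/\gamma)(1-x)_+$, with error $o(1)(1+x)$. At $x=t\xi$, the limit has mean $t+(1+1/\gamma)(1-t+t\exp(-1/t))$. This is minimized at $t=1/\vartheta$, with the stated value. Finally, $\vartheta$ increases without bound in $\gamma$ and exceeds $1.678$ at $\gamma=1$. ■

## IV. Semidefinite Relaxation For Rayleigh Fading Channels

### A. The Phase Transition

This section concerns total power. Fix $a,c>0$ and $A\ge0$, and let $N=\lceil K/c\rceil$. Besides users $1,\dots,K$, there is a user $0$ whose transmitter covers the whole network and whose receiver is out of range of the other transmitters. The channels are independent, with $\boldsymbol h_{kk}\sim\mathcal{CN}(\boldsymbol 0,\mathbf I/N)$ for $k\ge0$. For distinct $j,k\ge1$,

$$\boldsymbol h_{jk}\sim\mathcal{CN}(\boldsymbol 0,a\mathbf I/N),\qquad\boldsymbol h_{j0}\sim\mathcal{CN}(\boldsymbol 0,A\mathbf I/N),\qquad\boldsymbol h_{0k}=\boldsymbol 0 .$$

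For $A=0$, user $0$ decouples and we recover the symmetric interference channel. We assume the load condition

$$a\gamma(c-1)<1, \tag{10}$$

which is automatic when $c\le1$. The limiting behavior is governed by the scalar problem

$$\min_{p>0,\ \beta\in\mathbb R}\ p\quad\text{s.t. }\ p(1-c\beta^2)\ge\phi\big(acp(1-\beta)^2\big). \tag{11}$$

Put $\lambda=(1+\sqrt c)^2$. For $\beta$ in $\mathcal B=(-1/\sqrt c,\ \min\{1,1/c\})$, define

$$q=1-c\beta,\qquad m=a(1-\beta)q,\qquad\nu=\frac\beta m,\qquad g=\frac{ac(1-\beta)^2}{1-c\beta^2}. \tag{12}$$

Differentiation shows that $\nu q$ increases, $g$ decreases, and $d\nu/d\beta=c/(gq^2)$. The range of $\nu$ is $(-1/(a\lambda),\infty)$.

*Lemma 3:* Problem (11) has a unique solution $(p^\star,\beta^\star)$, and $\beta^\star\in\mathcal B$. With $\bar x=acp^\star(1-\beta^\star)^2$ and (12) evaluated at $\beta^\star$,

$$\phi'(\bar x)=\nu q,\qquad\bar x=g\,\phi(\bar x),\qquad p^\star=\phi(\bar x)/q-\nu\bar x. \tag{13}$$

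Moreover, $\beta^\star<0$ if and only if $J_*>ac\phi_*$.

*Proof:* By (10), $\gamma g<1$ near the right end of $\mathcal B$. Since $\phi(x)\le\phi(0)+\gamma x$ for $x\ge0$, the problem is feasible. A minimizer exists by compactness.

At a minimizer the constraint is active, and $\beta$ maximizes its slack for the given $p$. Hence $\beta=a(1-\beta)\phi'(\bar x)$, which excludes $\beta=1$. Any $\beta>1$ is improved by $2-\beta$. The inequality $\bar x\phi'(\bar x)<\phi(\bar x)$ becomes $c\beta<1$. Thus $\beta\in\mathcal B$, and (13) follows by substitution.

The first equation of (13) makes $\bar x$ increasing in $\beta$. The second makes it decreasing, because $x/\phi(x)$ increases on $[0,\infty)$. This proves uniqueness. Finally, $\beta^\star<0$ gives $J_*>\bar x$ and so $J_*/\phi_*>g>ac$, whereas $\beta^\star\ge0$ gives $J_*/\phi_*\le g\le ac$. ■

Define the critical gain by $A_c=\infty$ if $\beta^\star\ge0$, and otherwise by

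$$A_c=\frac1{\lambda|\nu(\beta^\star)|}=\frac{a(1-\beta^\star)(1-c\beta^\star)}{|\beta^\star|(1+\sqrt c)^2}\ >a. \tag{14}$$

***Theorem 3:*** *Assume (10), and let $K\to\infty$ with $a$, $A$, $c$ and the receiver parameters fixed.*

a) *If $A<A_c$, then w.h.p. the total power relaxation has a unique solution, and all its matrices have rank one. Moreover, $P^\star/K\to p^\star$ in probability.*

b) *If $A>A_c$, there is an $\varepsilon_0>0$ such that w.h.p. the problem is feasible and $P^\star\ge(1+\varepsilon_0)P^{\rm SDR}$.*

### B. Dual Problem

Give receiver $j\ge1$ a real interference price $\nu_j$. This corresponds to the difference of the two multipliers in [2], and it may be negative. Let $\mathbf H_k$ have the columns $\boldsymbol h_{jk}$ with $j\ge1$, $j\ne k$, and let

$$\mathbf B_k=\mathbf I+\sum_{j\ge1,\,j\ne k}\nu_j\boldsymbol h_{jk}\boldsymbol h_{jk}^H .$$

For any matrices $\mathbf X_k$,

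$$\sum_{k\ge0}\mathrm{Tr}(\mathbf X_k)=\sum_{k\ge0}\mathrm{Tr}(\mathbf B_k\mathbf X_k)-\sum_{j\ge1}\nu_jJ_j. \tag{15}$$

When $\mathbf B_k\succ0$, define

$$\alpha_k=(\boldsymbol h_{kk}^H\mathbf B_k^{-1}\boldsymbol h_{kk})^{-1},\qquad\boldsymbol w_k=\alpha_k\mathbf B_k^{-1}\boldsymbol h_{kk},\qquad G_{jk}=|\boldsymbol h_{jk}^H\boldsymbol w_k|^2\ \ (j\ne k),$$

and $G_{kk}=0$. Every $\boldsymbol v$ satisfies

$$\boldsymbol v^H\mathbf B_k\boldsymbol v=\alpha_k|\boldsymbol h_{kk}^H\boldsymbol v|^2+\boldsymbol r^H\mathbf B_k\boldsymbol r,\qquad\boldsymbol r=\boldsymbol v-(\boldsymbol h_{kk}^H\boldsymbol v)\boldsymbol w_k. \tag{16}$$

So $\alpha_k$ is a minimum of affine functions of the prices. It is concave, and $\partial\alpha_k/\partial\nu_j=G_{jk}$.

Let $\Gamma$ be the inverse of $\phi'$. Suppose that all $\mathbf B_k\succ0$ and that $\theta_k=\nu_k/\alpha_k\in(-1,\gamma)$ for $k\ge1$. Put $x_k=\Gamma(\theta_k)$, $s_k=\phi(x_k)$ and $s_0=\phi(0)$. Since $x_k$ minimizes $\alpha_k\phi(x)-\nu_kx$, the dual function and its gradient are

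$$D=s_0\alpha_0+\sum_{k\ge1}(\alpha_ks_k-\nu_kx_k),\qquad\frac{\partial D}{\partial\nu_j}=\sum_{k\ge0}G_{jk}s_k-x_j. \tag{17}$$

*Lemma 4:* If $\nabla D=\boldsymbol 0$ at such prices, then $\mathbf X_k=s_k\boldsymbol w_k\boldsymbol w_k^H$ is the unique solution of the relaxation, and its value is $D$.

*Proof:* By (15) and (16), every feasible point has total power at least $D$, with equality only for these matrices. By (17), they give $J_j=x_j$ and $S_j=\phi(x_j)$ for $j\ge1$, and $S_0=\phi(0)$. So they are feasible and attain $D$. ■

### C. Estimates At Constant Prices

Let $\eta=K^{-9/20}$. Let $\mu_a$ be the Marchenko–Pastur limit of the spectrum of $\mathbf H_k^H\mathbf H_k$ for $k\ge1$. Its right edge is $a\lambda$. We use the following consequence of [11, Theorems 2.4, 2.5 and 2.10] and Cauchy's formula.

**(F)** For fixed $f$ analytic near $[0,a\lambda]$, with probability $1-O(K^{-10})$ we have $\|\mathbf H_k\|^2\le a\lambda+\eta$, and every entry of $f(\mathbf H_k^H\mathbf H_k)-(\int f\,d\mu_a)\mathbf I$ is $O(\eta)$. The same holds for $\mathbf H_0$ with $A$ in place of $a$.

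*Lemma 5:* Fix $\beta\in\mathcal B$ and set all prices to $\nu=\nu(\beta)$. Write

$$\mathbf M_k=\mathbf H_k^H\mathbf B_k^{-1}\mathbf H_k,\qquad\mathbf E_k=\mathbf M_k-m\mathbf I,\qquad\boldsymbol z_k=(z_{jk})_j=\mathbf H_k^H\mathbf B_k^{-1}\boldsymbol h_{kk},$$

with missing entries read as zero. Then w.h.p., uniformly in $j,k\ge1$:

1. $\mathbf B_k\succ0$, the norms of $\mathbf B_k^{-1}$ and $\mathbf H_k$ are $O(1)$, and $\|\boldsymbol h_{kk}\|=1+O(\eta)$.
2. All entries of $\mathbf E_k$ and $\boldsymbol z_k$ are $O(\eta)$, and $1/\alpha_k=q+O(\eta)$.
3. Both $\sum_{l\ge1}|z_{lk}|^2$ and $\sum_{l\ge1}|z_{jl}|^2$ equal $gq^2+O(\eta)$.
4. The $K\times K$ matrix $\mathbf T_j$ with $(k,l)$ entry $(\mathbf E_k)_{jl}z_{lk}$ has norm $O(\eta)$.

If $1+\nu A\lambda>0$, then 1) also holds for $k=0$, and $z_{j0}=O(\eta)$.

*Proof:* Item 1) follows from (F), $1+\nu a\lambda>0$ and a chi-square tail bound. The Marchenko–Pastur equation for $\hat m=\int x(1+\nu x)^{-1}d\mu_a$ is

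$$\hat m=\frac{a\hat q}{1+a\nu\hat q},\qquad\hat q=1-c\nu\hat m .$$

Its analytic solution through $\nu=0$ is $(\hat m,\hat q)=(m,q)$. Differentiating $\nu m=\beta$ in $\nu$ gives $c\int x(1+\nu x)^{-2}d\mu_a=gq^2$.

Apply (F) to $x/(1+\nu x)$ and to $x/(1+\nu x)^2$, and condition on the cross channels. The first application bounds the entries of $\mathbf E_k$ and gives $N^{-1}\mathrm{Tr}(\mathbf B_k^{-1})=q+O(\eta)$.

The vectors $\boldsymbol z_k$ are now independent Gaussians with covariance $N^{-1}\mathbf H_k^H\mathbf B_k^{-2}\mathbf H_k$. This matrix has norm $O(1/K)$ and, by the second application, diagonal entries $(gq^2+O(\eta))/K$. Gaussian tail bounds and Bernstein's inequality give 2) and 3).

The rows of $\mathbf T_j$ are independent Gaussian vectors whose covariances have norm $O(\eta^2/K)$. Hence $\boldsymbol u^H\mathbf T_j\boldsymbol u'$ has variance $O(\eta^2/K)$ for any fixed unit vectors. A union bound over nets of size $\exp(O(K))$ gives 4). The claims for $k=0$ follow in the same way. ■

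### D. Tightness Below The Critical Gain

*Proof of Theorem 3a):* Apply Lemma 5 at $\beta^\star$. The assumption $A<A_c$ means that $1+\nu A\lambda>0$. We seek a zero of $\nabla D$ among the prices $\nu_j=\nu+d_j$ with $\boldsymbol d$ in

$$\Omega=\{\boldsymbol d\in\mathbb R^K:\ \|\boldsymbol d\|_\infty\le r,\ \|\boldsymbol d\|\le\ell\},\qquad\ell=K^{1/10}.$$

Here $r>0$ is a small constant, so that all $\mathbf B_k$ remain uniformly positive definite. The estimates below are uniform over $\Omega$ and over the indices. The symbols $\mathbf M_k,\mathbf E_k,\boldsymbol z_k,\mathbf T_j$ always refer to $\boldsymbol d=\boldsymbol 0$.

*Step 1: column sums of $\mathbf G$.* Let $\boldsymbol\Delta=\mathrm{diag}(d_j)_{j\ne k}$, and let $\boldsymbol z_k'$ be the analogue of $\boldsymbol z_k$ at $\boldsymbol d$. The resolvent identity gives $(\mathbf I+\mathbf M_k\boldsymbol\Delta)\boldsymbol z_k'=\boldsymbol z_k$, and it shows that $1/\alpha_k$ changes by $-\boldsymbol z_k^H\boldsymbol\Delta\boldsymbol z_k'$. Since $\|\boldsymbol\Delta\boldsymbol z_k\|=O(\eta\ell)=o(1)$, we get $\|\boldsymbol z_k'-\boldsymbol z_k\|=o(1)$. As $G_{jk}=\alpha_k^2|z'_{jk}|^2$, it follows that for $k\ge1$

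$$\alpha_k=1/q+o(1),\qquad\sum_jG_{jk}=g+o(1),\qquad G_{j0}=o(1). \tag{18}$$

In particular, $\theta_k=(\nu+d_k)q+o(1)$. So $D$ is smooth near $\Omega$, and $s_k=\phi(\bar x)+O(|d_k|)+o(1)$.

*Step 2: row sums of $\mathbf G$.* For $k\ge1$, put $\boldsymbol y_k=(\mathbf I+m\boldsymbol\Delta)\boldsymbol z_k'$ and $\mathbf F_k=\mathbf E_k\boldsymbol\Delta(\mathbf I+m\boldsymbol\Delta)^{-1}$. For small $r$ we have $\|\mathbf F_k\|\le1/2$. Since $(\mathbf I+\mathbf F_k)\boldsymbol y_k=\boldsymbol z_k$,

$$\boldsymbol y_k=\boldsymbol z_k-\mathbf F_k\boldsymbol z_k+\mathbf F_k(\mathbf I+\mathbf F_k)^{-1}\mathbf F_k\boldsymbol z_k .$$

Each row of $\mathbf F_k$, and the vector $\mathbf F_k\boldsymbol z_k$, has norm $O(\eta\ell)$. So the last term has entries $O(\eta^2\ell^2)$. Also, $(\mathbf F_k\boldsymbol z_k)_j=(\mathbf T_j\boldsymbol d')_k$, where $d_l'=d_l/(1+md_l)$. By Lemma 5.4,

$$\sum_{k\ge1}|y_{jk}-z_{jk}|^2=O(\eta^2\ell^2+K\eta^4\ell^4)=o(1).$$

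In addition, $\sum_k|d_k||z_{jk}|^2=O(\eta^2\sqrt K\ell)=o(1)$. Combining these bounds with Lemma 5.3, (13), (17) and (18) yields

$$\sum_{k\ge1}G_{jk}=\frac g{(1+md_j)^2}+o(1),\qquad\frac{\partial D}{\partial\nu_j}=\frac{\bar x}{(1+md_j)^2}-\Gamma\big((\nu+d_j)q\big)+o(1). \tag{19}$$

*Step 3: strong concavity.* Differentiate (17) along a real direction $\boldsymbol u$, writing dots for derivatives. This gives

$$\ddot D=\sum_{k\ge0}s_k\ddot\alpha_k-\sum_{k\ge1}\frac{\big(u_k-\theta_k\sum_jG_{jk}u_j\big)^2}{\alpha_k\phi''(x_k)} .$$

The first sum is nonpositive. By the row and column sums in (18) and (19), the nonnegative matrix $(G_{jk})_{j,k\ge1}$ has norm at most $g+O(r)+o(1)$. Now $g=\bar x/\phi(\bar x)<1/\gamma$, while $|\theta_k|<\gamma$ because $\gamma\ge1$. For small $r$, the norm of $\mathrm{diag}(\theta_k)\mathbf G^T$ is therefore bounded by a constant less than one. Hence $\ddot D\le-c_0\|\boldsymbol u\|^2$ on $\Omega$, for a constant $c_0>0$.

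*Step 4: the maximizer is interior.* Let $\boldsymbol d^\star$ maximize $D$ on $\Omega$. At $\boldsymbol d=\boldsymbol 0$, Lemma 5 and (13) show that every entry of $\nabla D$ is $O(\eta)$. Step 3 then gives $\|\boldsymbol d^\star\|=O(\sqrt K\eta)=O(K^{1/20})$, which is less than $\ell$ for large $K$.

Since $m>0$ and $\Gamma(\nu q)=\bar x$, the derivative in (19) is negative when $d_j=r$ and positive when $d_j=-r$. In either case, moving $d_j$ toward zero stays in $\Omega$ and increases $D$. So $\|\boldsymbol d^\star\|_\infty<r$.

Thus $\nabla D=\boldsymbol 0$ at $\boldsymbol d^\star$, and Lemma 4 applies. By (13), (18) and $\|\boldsymbol d^\star\|_1=o(K)$, the optimal value is $Kp^\star+o(K)$. ■

### E. A Gap Above The Critical Gain

*Proof of Theorem 3b):* Set all prices to $\nu=-1/(A\lambda)$. Since $A>A_c$, this equals $\nu(\beta)$ for some $\beta\in(\beta^\star,0)$. Evaluate (12) at this $\beta$, apply Lemma 5, and put

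$$x=\Gamma(\nu q),\qquad s=\phi(x),\qquad p=s/q-\nu x,\qquad b=x-gs .$$

We have $\bar x<x<J_*$, so $s<\phi(\bar x)$. Also $g<g(\beta^\star)$. By (13), $b>0$. We show that the relaxation reaches $Kp$ by letting transmitter $0$ supply $b$ to every receiver, and that one beam cannot do this at the same cost.

*Step 1: the relaxed value.* Let $\omega_n$ be the $n$th moment of $\mu_A$. For fixed $n$, take $\mathbf X_k=s\boldsymbol w_k\boldsymbol w_k^H$ for $k\ge1$, and

$$\mathbf X_0=\phi(0)\frac{\boldsymbol h_{00}\boldsymbol h_{00}^H}{\|\boldsymbol h_{00}\|^4}+\frac b{\omega_{n+2}}\mathbf H_0(\mathbf H_0^H\mathbf H_0)^n\mathbf H_0^H .$$

W.h.p. the first term of $\mathbf X_0$ causes interference $o(1)$ at every other receiver. By (F), the second causes $b+o(1)$. Hence $J_j=gs+b+o(1)=x+o(1)$ for all $j\ge1$. By Lemma 1, scaling all matrices by any fixed $1+\varepsilon$ makes them feasible.

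We have $\|\boldsymbol w_k\|^2=\alpha_k-\nu\sum_jG_{jk}=1/q-\nu g+o(1)$ and $\mathrm{Tr}(\mathbf X_0)=Kb\,\omega_{n+1}/\omega_{n+2}+o(K)$. As $n\to\infty$, $\omega_{n+1}/\omega_{n+2}\to1/(A\lambda)=-\nu$. Therefore $P^{\rm SDR}\le K(p+\varepsilon)$ w.h.p. for every $\varepsilon>0$. The original problem is feasible by Proposition 1.

*Step 2: the top eigenspace contains no flat vector.* Let $\mathcal U\subset\mathbb C^K$ be spanned by the eigenvectors of $\mathbf H_0^H\mathbf H_0$ with eigenvalue above $(1-\tau)A\lambda$. W.h.p. its dimension is at most $\tau'K$, where $\tau'\to0$ as $\tau\to0$. Given its dimension, $\mathcal U$ is uniformly distributed, by unitary invariance.

On the unit sphere of $\mathbb C^K$, the function $\|\boldsymbol y\|_1/\sqrt K$ is 1-Lipschitz, and its mean tends to $\sqrt\pi/2<0.89$. It thus exceeds $0.895$ with probability exponentially small in $K$. The unit sphere of $\mathcal U$ has a $0.005$-net of at most $401^{2\tau'K}$ points. So for a small fixed $\tau$, w.h.p.

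$$\|\boldsymbol y\|_1\le0.9\sqrt K\,\|\boldsymbol y\|\quad\text{for all }\boldsymbol y\in\mathcal U. \tag{20}$$

*Step 3: beamformers cannot approach $Kp$.* Suppose that, along a sequence $K\to\infty$ of channels satisfying (F), Lemma 5 and (20), there are feasible beamformers of total power at most $Kp+o(K)$. Choose phases so that $\boldsymbol h_{kk}^H\boldsymbol v_k=\sqrt{S_k}$, and put $\boldsymbol r_k=\boldsymbol v_k-\sqrt{S_k}\boldsymbol w_k$. Since $\sum_kS_k=O(K)$, (15) and (16) give

$$\boldsymbol v_0^H\mathbf B_0\boldsymbol v_0+\sum_{k\ge1}\boldsymbol r_k^H\mathbf B_k\boldsymbol r_k+\sum_{k\ge1}\big(S_k/q-\nu J_k-p\big)\le o(K). \tag{21}$$

Both sums have nonnegative terms, and $\mathbf B_0\succeq-o(1)\mathbf I$. So each of the three parts is $o(K)$.

On the convex set $S\ge\phi(J)$, the affine function $S/q-\nu J-p$ vanishes only at $(s,x)$. Hence for every $\varepsilon>0$ there is a $C$ such that, on this set,

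$$|S-s|+|J-x|\le\varepsilon+C(S/q-\nu J-p).$$

It follows that $\sum_{k\ge1}(|S_k-s|+|J_k-x|)=o(K)$, and then $\sum_{k\ge1}\|\boldsymbol v_k-\sqrt s\,\boldsymbol w_k\|^2=o(K)$.

By $\|\mathbf H_k\|=O(1)$ and the Cauchy–Schwarz inequality, the interference from transmitters $1,\dots,K$ differs from $gs$ by $o(1)$ on average over the receivers. Thus $\boldsymbol y=\mathbf H_0^H\boldsymbol v_0$ satisfies $\sum_j\big||y_j|^2-b\big|=o(K)$. Since $b>0$,

$$\|\boldsymbol y\|^2=Kb+o(K),\qquad\|\boldsymbol y\|_1=(1-o(1))\sqrt K\,\|\boldsymbol y\|. \tag{22}$$

On the other hand, the singular value decomposition of $\mathbf H_0$ gives

$$\boldsymbol v_0^H\mathbf B_0\boldsymbol v_0=\|\boldsymbol v_0\|^2-\frac{\|\boldsymbol y\|^2}{A\lambda}\ \ge\ \frac\tau{A\lambda}\,\mathrm{dist}(\boldsymbol y,\mathcal U)^2-o(K).$$

So $\mathrm{dist}(\boldsymbol y,\mathcal U)=o(\sqrt K)$, and (22) contradicts (20).

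There is therefore an $\varepsilon_1>0$ with $P^\star\ge K(p+\varepsilon_1)$ w.h.p. Together with Step 1, this completes the proof. ■

## V. Numerical Examples

We evaluate the formulas above in the limit $e\to\infty$, where the energy target dominates the noise. Table II lists the constants of Theorem 2.

**TABLE II. APPROXIMATION CONSTANTS FOR LARGE ENERGY TARGETS**

| $\gamma$ | $\kappa_1$ | $\kappa$ |
|---|---|---|
| 0 dB | 1.627 | 2 |
| 10 dB | 1.080 | 1.1 |
| 20 dB | 1.0087 | 1.01 |

For Theorem 3, take $N=K$, $a=0.2$ and $\gamma=2$. Then $\beta^\star\to-1/4$, $p^\star/e^2\to0.8$ and $A_c\to0.3125$. The relaxation is tight w.h.p. in the symmetric network. It is loose w.h.p. once the additional transmitter has cross links 2 dB stronger than the others, although those links are still about 5 dB weaker than the direct ones.

## VI. Conclusion

We have characterized the common receiver parameters for which the relaxation of joint beamforming and power splitting is tight on every MISO interference channel. For all other rational parameters, the problem is NP-hard to approximate within explicit constants, and the constant is exact for the largest transmit power. In large symmetric Rayleigh fading networks satisfying (10), tightness is typical, and it persists up to a sharp threshold on the gain of one additional transmitter. The exact approximation threshold for total power, which lies in $[\kappa_1,\kappa]$, remains open. So do the critical case $A=A_c$ and general path-loss profiles.
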